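# A Note on the Expressive Completeness of Temporal Logics for Bounded Multi-Pushdown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether finitely many additional operators can make the temporal logic Multi-CaRet exactly as expressive as first-order logic. For bounded runs they can: one until operator and one since operator per stack suffice on context-bounded, phase-bounded, ordered and scope-bounded runs. The logic does not depend on the bound, although the translation does. With bounds given in unary, model checking remains ExpTime-complete for context-bounded runs and in 2ExpTime for phase-bounded and ordered runs. For unrestricted runs with two stacks, no set of first-order operators of bounded quantifier depth is complete, even together with all monadic second-order operators that use a single stack. The same argument shows that no temporal logic with finitely many first-order operators is complete for message sequence charts with three processes. This answers a question of Bollig, Fortin and Gastin.

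## 1 Introduction

**Temporal logics for several stacks.** Multi-CaRet [6,15] extends CaRet [2] to multi-pushdown systems by providing abstract and caller operators for each stack. Bansal and Demri [6] analyse its model-checking problem under three notions of boundedness, with the bound as part of the input. They present the logic as a compromise between expressive power and complexity, and they suggest looking for stronger logics of the same complexity.

**The difficulty with several stacks.** The usual yardstick for a temporal logic is first-order logic (FO), as in Kamp's theorem [12]. Each operator of Multi-CaRet inspects at most one stack. A first-order formula can follow a call on one stack, continue on another, and eventually compare the position it has reached with its starting point. A temporal formula keeps no record of that starting point.

**Motivations.** The bounds in [6] serve to make verification decidable. We ask whether they also close this gap in expressive power. Since the bound is an input, we want a single logic for all of its values and for all three notions.

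**Content.** We add two operators per stack and call the result Multi-CaRet$^d$.

- Multi-CaRet$^d$ and FO are equally expressive on **$k$-bounded, $k$-phase-bounded, ordered and $k$-scope-bounded runs**, for every $k$ and every number of stacks (Theorem 1). On these runs, FO formulae with at most one free variable need only three variables.
- The **complexity bounds** of [6] for the first three notions, with $k$ in unary, continue to hold (Theorem 8).
- On **unrestricted runs with two stacks**, no finite set of FO-definable operators is complete. Adding all single-stack operators definable in monadic second-order logic (MSO), or the regularity constraints of [6], does not help (Theorem 9).
- No finite set of FO-definable operators is complete for **message sequence charts with three processes** (Theorem 12).

**Comparison with earlier work.** For one stack, complete temporal logics are due to Alur et al. [1], and our new operators are variants of their summary-down operators. For several stacks, Bollig et al. [7] study the complexity of MSO-definable temporal logics, but we know of no earlier completeness theorem. For message sequence charts, Bollig, Fortin and Gastin give a complete two-dimensional logic, whose formulae may refer to pairs of events. They leave open whether a one-dimensional one exists [8, footnote 1].

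Several of our tools are borrowed. Stack trees, and the recursive recovery of the linear order from them, come from La Torre, Madhusudan and Parlato [13]. Phases and orderings are treated together in [5,16]. Lemma 2 is a form of the completeness theorems for trees of Schlingloff [20] and Marx [17]. The modular construction in Section 5 follows Gastin and Kuske [10]. Excluding finite logics by bounding the quantifier depth of operators is an idea from [11,19].

## 2 Preliminaries

The *$n$-type* of a structure, possibly with a distinguished element, is the set of FO formulae of quantifier depth at most $n$ that it satisfies. Over a finite relational signature there are finitely many $n$-types, and equality of $n$-types is characterized by the $n$-round Ehrenfeucht–Fraïssé game. The $n$-types of finite words form a finite monoid. The same facts hold for MSO.

We use two classical results.

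- **(K)** [9,12] Every FO property of nonempty finite words is expressible, at the last position, with Boolean connectives and strict since.
- **(AM)** [3] Every MSO-definable set of infinite nested words is accepted by a nondeterministic Büchi visibly pushdown automaton.

### 2.1 Multi-Pushdown Systems

We use the model of [6]. A system has finitely many global states and $N$ stacks, initially empty. Each step has one *active* stack and performs a call, a return or an internal action on it. Runs are infinite, and their positions are the natural numbers.

We write $c\curvearrowright_s r$, and call $(c,r)$ an *$s$-arc*, if the call at $c$ on stack $s$ is matched by the return at $r$. Calls may remain unmatched. Arcs $(c,r)$ and $(c',r')$ *cross* if $c<c'<r<r'$. Arcs of the same stack never cross.

Formulae of FO and MSO use $<$, the relations $\curvearrowright_s$, and unary predicates for global states, active stacks and kinds of actions.

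### 2.2 Standard Restrictions on Runs

A *context* is a maximal interval of positions with the same active stack. A *phase* is an interval in which all returns are on the same stack. A run is

- *$k$-bounded* if it has at most $k$ contexts [18];
- *$k$-phase-bounded* if it is a concatenation of at most $k$ phases [13];
- *$\preceq$-bounded*, or ordered, for a total order $\preceq$ on the stacks, if at every return all stacks smaller than the active one are empty [5];
- *$k$-scope-bounded* if, for every $s$-arc $(c,r)$, the interval $[c,r]$ meets at most $k$ contexts of stack $s$ (see [14]).

Every $k$-bounded run is $k$-phase-bounded.

## 3 A Specification Language: Multi-CaRet$^d$

### 3.1 Definition

An *operator* is a formula $O(x,X_1,\dots,X_m)$ of FO or MSO. The temporal formula $O(\phi_1,\dots,\phi_m)$ holds at position $t$ if $O$ holds when $x$ is $t$ and each $X_i$ is the set of positions satisfying $\phi_i$. A *temporal logic* is generated from the unary predicates by Boolean connectives and a set of operators. A run satisfies a formula if position $0$ does.

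An operator is *local* if it mentions at most one relation $\curvearrowright_s$. All operators of Multi-CaRet are local FO operators. This is clear for next and until. For the others, say that a call $c<t$ is *pending at $t$* if it has no matching return before $t$. The caller path from $t$ runs through the pending $s$-calls. The abstract path from a position of stack $s$ runs through the later positions of stack $s$ that have the same pending $s$-calls.

Define
$$x\sqsubseteq_s y\quad\text{iff}\quad x\le y\text{ and no $s$-arc $(c,r)$ satisfies }c<x<r\le y,$$
and let $\sqsubset_s$ be its strict version. Multi-CaRet$^d$ adds two local FO operators for each stack $s$:

- $\phi\,\mathsf U^d_s\,\psi$ holds at $x$ iff some $y$ with $x\sqsubset_s y$ satisfies $\psi$, and every $z$ with $x\sqsubset_s z\sqsubset_s y$ satisfies $\phi$.
- $\phi\,\mathsf S^d_s\,\psi$ holds at $y$ iff some $x$ with $x\sqsubset_s y$ satisfies $\psi$, and every $z$ with $x\sqsubset_s z\sqsubset_s y$ satisfies $\phi$.

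Thus every formula of Multi-CaRet$^d$ translates into FO, over all runs.

### 3.2 Decision Problems

The problem BMC takes a system, an initial state, a formula and a number $k$, and asks whether some $k$-bounded run satisfies the formula. PBMC is the same problem for $k$-phase-bounded runs. OBMC is the same problem for $\preceq$-bounded runs, with $\preceq$ given in place of $k$.

## 4 From First-Order Logic to Multi-CaRet$^d$

**Theorem 1.** *Fix the global states and the number of stacks. Let $\mathcal C$ be the class of $k$-bounded, $k$-phase-bounded, $\preceq$-bounded or $k$-scope-bounded runs. For every FO formula $\theta(x)$, some formula of Multi-CaRet$^d$ is equivalent to $\theta$ at all positions of all runs in $\mathcal C$. It can be chosen with no operators other than $\mathsf U^d_s$ and $\mathsf S^d_s$.*

**Proof strategy.** We view a run as a tree and show that, under a ranking condition, the order of the run is FO-definable in that tree. On trees, FO reduces to until and since along branches. A branch may use arcs of all the stacks, so the main step is to simulate these two operators by local ones. Scope-bounded runs are treated separately.

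### 4.1 Binary Trees

Our trees may be infinite, but every node has finite depth. Labels come from a finite set and include one of two *kinds*. A node has at most one child of each kind. Every node counts as its own ancestor, and FO uses the labels and the ancestor relation.

The formula $\phi\,\mathsf U^T\psi$ holds at a node if some proper descendant satisfies $\psi$ and all nodes strictly between them satisfy $\phi$. The operator $\mathsf S^T$ is defined likewise with proper ancestors. We prove the next lemma in order to cover infinite trees.

**Lemma 2.** *On these trees, every FO formula with one free variable is equivalent to a temporal formula with operators $\mathsf U^T$ and $\mathsf S^T$.*

*Proof.* We show by induction on $n$ that the $n$-type of the subtree $T_x$ rooted at $x$ is expressible at $x$. The case $n=0$ is trivial.

Assume the claim for $n$. Let $\lambda(v)$ record the label of $v$ and, for each kind, the $n$-type of the subtree at the child of that kind, or its absence. Each value of $\lambda$ is expressible. For an ancestor $x$ of $y$, let $\tau(x,y)$ be the $(n+3)$-type of the word $\lambda(x)\cdots\lambda(y)$ read along the path.

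The value $\tau(x,y)$ determines the $n$-type of $(T_x,y)$. Indeed, it determines the $n$-type of the path word with its last position distinguished and each letter annotated by the kind of the next node. Duplicator treats a move in a subtree hanging from the path as a move at its point of attachment. She then answers inside the corresponding subtree, which has the same kind and $n$-type.

Taking $x$ to be the root and applying (K), we can express the $n$-type of $(T,y)$ at $y$. So the induction will prove the lemma.

The $(n+1)$-type of $T_x$ is determined by the set of $n$-types of the structures $(T_x,y)$. It therefore remains to express, for a set $F$ of word types,
$$\text{“$x$ has a descendant $y$ with $\tau(x,y)\in F$.”}\tag{1}$$

We use the standard device of ordering merging computations by age. List the distinct values of $\tau(x,y)$ as $\tau_1(y),\tau_2(y),\dots$, in order of first appearance as $x$ moves from the root to $y$. The list has bounded length. By (K), the following properties of $y$ are expressible:

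- $\mathit{init}_i$: $\tau(y,y)=\tau_i(y)$;
- $\mathit{acc}_i$: $\tau_i(y)\in F$;
- $\mathit{move}_{ij}$: $y$ has a parent $v$, and $\tau_i(v)\cdot\tau(y,y)=\tau_j(y)$.

The property $\mathit{move}_{ij}$ implies $j\le i$. Indeed, the starting points up to the first appearance of $\tau_i(v)$ give $i$ values at $v$, hence at most $i$ values at $y$. Define, by induction on $i$,
$$\eta_i=\mathit{acc}_i\vee\mathit{move}_{ii}\,\mathsf U^T\Big((\mathit{move}_{ii}\wedge\mathit{acc}_i)\vee\bigvee_{j<i}(\mathit{move}_{ij}\wedge\eta_j)\Big).$$
Then $\eta_i$ says that the $i$-th value can be extended along a downward path to a value in $F$. Hence (1) is expressed by $\bigvee_i(\mathit{init}_i\wedge\eta_i)$. ∎

### 4.2 Stack Trees

Let $S$ be a set of arcs of a run. The tree $T_S$ has the positions as nodes. The parent of $t>0$ is $c$ if $(c,t)\in S$, and $t-1$ otherwise. These two cases give the two kinds.

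A *ranking* of $S$ is a map $\mathrm{rk}:\mathbb N\to\{0,\dots,K\}$, positive exactly at the right ends of arcs in $S$, such that

- **(R1)** if $(c,r)\in S$ and $c<t<r$, then $\mathrm{rk}(t)\le\mathrm{rk}(r)$;
- **(R2)** if $(c,r),(c',r')\in S$ and $c<c'<r<r'$, then $\mathrm{rk}(r)<\mathrm{rk}(r')$.

For an ancestor $x$ of $y$, let $\pi(x,y)$ be the tree path from $x$ to $y$, with $x$ excluded. Let $\mu(x,y)$ be the largest rank on it, with $\mu(x,x)=-1$. By contrast, $(x,y]$ denotes an interval of positions.

**Lemma 3.** *Let $\mathrm{rk}$ be a ranking of $S$.*

*(I) If $x\le y$ and no $(c,r)\in S$ satisfies $c<x<r\le y$, then $x$ is an ancestor of $y$.*

*(II) Let $x$ be an ancestor of $y$. Every position in $(x,y]$ has rank at most $\mu(x,y)$. If $\mu(x,y)\le\mathrm{rk}(x)$, or if $S$ has no crossings, then no $(c,r)\in S$ satisfies $c<x<r\le y$.*

*(III) In $T_S$ labelled with ranks, the order $<$ is defined by an FO formula that depends only on $K$.*

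*Proof.* (I) The parent of every position in $(x,y]$ is at least $x$.

(II) A position of $(x,y]$ outside $\pi(x,y)$ lies strictly inside an arc $(c',r')\in S$ with $x\le c'$ and $r'\in\pi(x,y)$. So (R1) gives the first statement.

Now suppose that $(c,r)\in S$ and $c<x<r\le y$. Then $r$ is off the path, because its parent precedes $x$. We obtain a crossing $c<c'<r<r'$ with $r'$ on the path. By (R1) and (R2), $\mathrm{rk}(x)\le\mathrm{rk}(r)<\mathrm{rk}(r')\le\mu(x,y)$. This excludes both hypotheses.

(III) Let $x\ne y$ have deepest common ancestor $z$.

*Case 1: $\mu(z,x)\ne\mu(z,y)$.* Suppose that $\mu(z,x)<\mu(z,y)$. By (II), a node of largest rank on $\pi(z,y)$ cannot lie in $(z,x]$. Hence $x<y$.

*Case 2: $\mu(z,x)=\mu(z,y)=m$.* Both paths are nonempty. One starts with rank $0$ and the other with a positive rank, so $m\ge1$. Let $u'$ and $v'$ be the first nodes of rank $m$ on $\pi(z,x)$ and $\pi(z,y)$, and let $u$ and $v$ be their parents. Then $u\ne v$, and Case 1 gives $u<v'$ and $v<u'$.

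Suppose that $u<v$. If $u'\le y$, then $u'$ lies strictly inside an arc $(c',r')$ on the path from $v$ to $y$. Thus $u<c'<u'<r'$, and (R2) gives $m<\mathrm{rk}(r')\le m$, a contradiction. Therefore $y<u'\le x$.

By symmetry, $x<y$ iff $v<u$. The nodes $u,v$ are FO-definable from $x,y$. Their deepest common ancestor is $z$, and $\mu(z,u),\mu(z,v)<m$. Induction on the largest rank yields the formula. ∎

From now on, *expressible* means expressible with the operators $\mathsf U^d_s$ and $\mathsf S^d_s$.

**Proposition 4.** *Every local FO operator, applied to expressible arguments, is expressible over all runs.*

*Proof.* Let $S$ consist of the $s$-arcs, and give rank $1$ to their right ends. By (I) and (II), the ancestor relation of $T_S$ is $\sqsubseteq_s$. So its tree operators are $\mathsf U^d_s$ and $\mathsf S^d_s$. The order $<$ is FO-definable in the tree by (III), and the $s$-arcs are the edges entering nodes of rank $1$. Add the truth values of the arguments to the labels and apply Lemma 2. ∎

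### 4.3 Phase-Bounded and Ordered Runs

Now let $S$ be the set of all arcs, and write $T=T_S$.

For ordered runs, number the stacks along $\preceq$ and give rank $s$ to the returns of stack $s$. A stack is nonempty inside each of its arcs, which gives (R1).

For $k$-phase-bounded runs, let $\mathrm{ph}(t)\le k$ be the least number of phases into which $[0,t]$ splits. This function is nondecreasing, and the positions with any given value form a phase. Give rank $N(\mathrm{ph}(r)-1)+s$ to a return $r$ of stack $s$. Ranks of returns never decrease, which gives (R1).

In both cases a positive rank determines the stack, so (R1) implies (R2). Each rank is expressible by Proposition 4.

**Lemma 5.** *On either class, $\phi\,\mathsf U^T\psi$ and $\phi\,\mathsf S^T\psi$ are expressible whenever $\phi$ and $\psi$ are.*

*Proof.* Call a binary relation on positions *usable* if it sends expressible sets to expressible sets, under both images and preimages. Usable relations are closed under union and under composition, written “;”. By Proposition 4, a relation is usable if it is FO-definable from $<$, one relation $\curvearrowright_s$ and expressible sets. In particular, the edge relation $E$ of $T$ is usable, being a union of such relations.

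Write $x\to_m y$ if $x$ is an ancestor of $y$ and every node of $\pi(x,y)$ satisfies $\phi$ and has rank at most $m$. The two formulae in the statement define the preimage and the image of $\psi$ under $\to_K;E$. It suffices to prove by induction that each $\to_m$ is usable.

The relation $x\to_0y$ says that $x\le y$ and that all positions in $(x,y]$ have rank $0$ and satisfy $\phi$. It is usable.

Let $m\ge1$, and let $s$ be the stack determined by $m$. Let $E_m$ consist of the edges entering a node of rank $m$ that satisfies $\phi$. Let $\Rightarrow$ be the restriction of $\to_m$ to pairs of nodes of rank $m$. Splitting a path at its first and last nodes of rank $m$ gives
$$\to_m\;=\;\to_{m-1}\;\cup\;(\to_{m-1};E_m;\Rightarrow;\to_{m-1}).$$
It remains to treat $\Rightarrow$.

Call $z$ *good* if it is in the image of the nodes of rank $m$ under $\to_{m-1};E_m$. Goodness is expressible by induction. We claim that, for $u,v$ of rank $m$, we have $u\Rightarrow v$ iff

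1. no position in $(u,v]$ has rank greater than $m$;
2. $u\sqsubseteq_s v$;
3. every $z\in(u,v]$ of rank $m$ with $z\sqsubseteq_s v$ is good.

Condition 1 is necessary by Lemma 3(II), so assume it. Let $z\in[u,v]$ have rank $m$. An arc $(c,r)$ with $c<z<r\le v$ has $\mathrm{rk}(r)\ge m$ by (R1), and $\mathrm{rk}(r)\le m$ by condition 1. Hence it is an $s$-arc. By Lemma 3(I) and (II), $z$ is therefore an ancestor of $v$ in $T$ iff $z\sqsubseteq_s v$.

Thus condition 2 says that $u$ is an ancestor of $v$, and condition 3 ranges over the nodes of rank $m$ on $\pi(u,v)$. Such a node is good iff $\phi$ holds on the path leading to it from the preceding node of rank $m$, that node excluded. These paths cover $\pi(u,v)$, which proves the claim.

Conditions 1–3 mention only $\curvearrowright_s$, so $\Rightarrow$ is usable. ∎

By Lemma 3(III), an FO formula on runs translates into an FO formula on $T$, labelled with ranks and with the unary predicates of the run. Lemmas 2 and 5 now prove Theorem 1 for the first three classes.

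### 4.4 Scope-Bounded Runs

**Lemma 6.** *On $k$-scope-bounded runs, the $n$-type of the run with the current position distinguished is expressible, for every $n$.*

*Proof.* Call an arc *long* if it joins different contexts. For every pair of contexts joined by long arcs, cut each of the two just before the first end of such an arc in it. This splits every context into at most $2k-1$ *pieces*.

Arcs of one stack do not cross. Hence the ends belonging to one pair of contexts are consecutive among the ends of long arcs in each context, and no arc within a context spans a cut. So every piece either is closed under arcs or has a unique *partner* piece such that their union is closed under arcs. Call this closed set a *module*, and equip it with a predicate for its first piece.

Label each piece with its stack $s$, the $n$-type of its module, and the signed distance to its partner among the pieces of stack $s$, or $0$ if it has none. The distance is at most $2k^2$ in absolute value. The resulting word is the *skeleton*, and the partner relation is FO-definable in it.

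For a suitable $n'$, the $n$-type of the run at $x$ is determined by two data: the $n$-type of the module of $x$ with $x$ distinguished, and the $n'$-type of the skeleton with the piece of $x$ distinguished. To see this, Duplicator plays each selected piece and its partner in the game on skeletons. She then answers with a fixed winning strategy for the resulting pair of modules.

After a case distinction on the active stack, the first datum and the labels are defined by local FO operators. The second datum is FO-definable from $<$ and the labels, placed at the first positions of pieces. Proposition 4 applies to both. ∎

This completes the proof of Theorem 1. The relation $x\sqsubseteq_s y$ is defined by
$$x\le y\wedge\neg\exists z\,\big(x<z\le y\wedge\exists y\,(y\curvearrowright_s z\wedge y<x)\big),$$
so both new operators need only three variables.

**Corollary 7.** *On each class of Theorem 1, every FO formula with at most one free variable is equivalent to one with three variables.*

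## 5 Complexity Analysis with Bounded Runs

**Theorem 8.** *For Multi-CaRet$^d$, with $k$ in unary, BMC is ExpTime-complete, and PBMC and OBMC are in 2ExpTime.*

*Proof.* Every operator $O$ of the logic is local, say to stack $s$. The condition $\forall x\,(x\in Y\leftrightarrow O(x,\vec X))$ is a property of the nested word in which all steps of other stacks count as internal. By (AM), a Büchi visibly pushdown automaton checks it. There are finitely many operators up to renaming $s$, so these automata have constant size.

Given a system $P$ and a formula $\phi$, build a system $\widehat P$ that simulates $P$ and guesses the true subformulae at each step. It checks atoms and Boolean connectives directly, requires $\phi$ at position $0$, and runs one automaton for each temporal subformula. The automata for stack $s$ use additional components of its stack letters.

After reducing to one Büchi set, $\widehat P$ has size $|P|^{O(1)}2^{O(|\phi|)}$. Its accepting runs project exactly onto the runs of $P$ that satisfy $\phi$. The projection preserves active stacks and kinds of actions, hence all the restrictions.

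For a system of size $m$, repeated reachability of a state is decidable in time

- $m^{k+1}\,\mathrm{poly}(k,m)$ on $k$-bounded runs [6];
- $N^k m^{2^{O(k)}}$ on $k$-phase-bounded runs [6];
- $m^{2^{O(N)}}$ on ordered runs [4, Theorem 11].

Applying these algorithms to $\widehat P$ gives the upper bounds. Hardness already holds for Multi-CaRet [6]. ∎

## 6 Incompleteness with Unrestricted Runs

Let $\mathrm{TL}_q$ be the temporal logic with all FO operators of quantifier depth at most $q$ and all local MSO operators.

**Theorem 9.** *For every $q\ge1$, some FO sentence with three variables is not equivalent to any formula of $\mathrm{TL}_q$ on runs with two stacks. This holds with one global state and one stack letter besides the bottom symbol.*

On such runs, a regularity constraint is a local MSO operator without arguments. So the theorem covers every extension of Multi-CaRet by regularity constraints and finitely many FO operators.

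**Proof strategy.** We send the content of one stack through a long sequence of transfers, and then pop it together with the content of the other stack. The arcs form a cylinder, and a first-order sentence can test whether a trip around it returns to its starting point. No single operator of $\mathrm{TL}_q$ sees the whole circumference. Nested operators can carry labels around it, but we arrange that these labels are too periodic to identify the starting point.

### 6.1 Cylinders

Let $L=2^{q+2}$. Let $w\in\{a,b\}^+$ have $n$ occurrences of each letter, at positions $a_0<\dots<a_{n-1}$ and $b_0<\dots<b_{n-1}$. Call $w$ *closed* if $b_i=a_i+1$ for some $i$.

The run $C(w)$ consists of $L$ *layers*, followed by a *tail* of internal steps on stack $1$.

- Layer $0$ is $w$, with $a$ replaced by $\mathsf{call}_1$ and $b$ by $\mathsf{call}_2$.
- For $0<j<L-1$, layer $j$ is $(\mathsf{return}_1\,\mathsf{call}_2)^n$ if $j$ is odd, and $(\mathsf{return}_2\,\mathsf{call}_1)^n$ if $j$ is even.
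- Layer $L-1$ is $(\mathsf{return}_1\,\mathsf{return}_2)^n$.

Start at $a_i$ and repeat $L-1$ times the move “follow the arc, then advance one position”. The number of transfers is even, so this ends at the return matching $b_i$. The positions visited, together with $b_i$, form *thread $i$*.

Two consecutive calls occur only in layer $0$. Hence $w$ is closed iff there is a $\mathsf{call}_1$ at some $x$, followed by a call, such that these $L-1$ moves lead from $x$ to the return matching $x+1$. This is an FO sentence about $C(w)$. Three variables suffice, since they suffice for composing binary relations.

A position outside the tail is a pair $(\sigma,i)$. Here $i$ is its thread, and its *slot* $\sigma$ specifies the layer and one of the two positions of the thread in that layer. Unary predicates depend only on the slot.

Arrange the layers in a cycle. A *window* is a set of at most $L-2$ cyclically consecutive layers. We use two properties.

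- **(A)** Atomic relations between positions whose layers have cyclic distance greater than $2$ depend only on their slots. Relations with a given tail position also depend only on the slot.
- **(B)** In each window, one can assign a letter $a$ or $b$ to every slot, giving $(\sigma,i)$ the *base position* $a_i$ or $b_i$. Atomic relations in the window then depend only on slots and on the comparison of base positions in $w$.

For (B), the slots of layer $0$ receive their own letters. If the window contains layer $0$, use $a$ for the layers following it and $b$ for those cyclically preceding it. Otherwise use $a$ throughout. This works because every layer other than $0$ lists the threads in increasing or decreasing order.

Consider an operator and an interpretation of its arguments, which we call a *colouring*. Let $\widehat w$ be $w$ with both $a_i$ and $b_i$ annotated by the colours of all positions of thread $i$. For a monoid morphism $h$, the *view* of a position of $\widehat w$ consists of its annotated letter and the images under $h$ of the prefix before it and the suffix after it.

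**Lemma 10.** *For each operator $O$ of $\mathrm{TL}_q$, there is a morphism $h$ into a finite monoid such that, uniformly in $w$ and in the colouring:*

*(I) the truth of $O$ at $(\sigma,i)$ is determined by $\sigma$, the views of $a_i$ and $b_i$, and the colouring of the tail;*

*(II) its truth at the $j$-th tail position is determined by $j$, by $h(\widehat w)$, and by the colouring of the tail.*

*Proof. Case 1: $O$ is first-order of depth at most $q$.* Let $h$ map a word to its $q$-type, and take two coloured runs with the same data. By (B), Duplicator wins the $q$-round game on each window, by playing on base positions and preserving slots. She also does so with the distinguished position, when it lies in the window.

In the game on the whole runs, she copies moves in the tail. She groups the other selected positions into clusters, with the following invariant: when $r$ rounds remain, positions of different clusters lie in layers at distance greater than $2^{r+1}$. The distinguished position, unless it is in the tail, starts the first cluster.

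Suppose that Spoiler moves with $r$ rounds remaining. If his position is within distance $2^r$ of a cluster, it joins that cluster, which is unique. Otherwise it starts a new cluster. Either way the invariant is preserved.

A cluster stays within distance $2^{q+1}-2$ of its first position, hence inside a window of $2^{q+2}-3$ layers. Duplicator plays each cluster by a winning strategy for that window. At the end, different clusters have distance greater than $2$, so she wins by (A).

*Case 2: $O$ is a local MSO operator.* If only $\curvearrowright_1$ is retained, (B) holds for all layers at once, with the letter $a$ outside layer $0$. For $\curvearrowright_2$, use $b$. The part before the tail is thus interpreted, without quantifiers, in a fixed number of copies of $\widehat w$. Its MSO type of any given depth is determined by an MSO type of $\widehat w$ of some larger depth, also with a distinguished position. Let $h$ compute the latter type. Since MSO types compose under concatenation, we can append the tail. ∎

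### 6.2 Two Indistinguishable Cylinders

**Lemma 11.** *For every formula $\phi$ of $\mathrm{TL}_q$, there are a closed word $w$ and a non-closed word $w'$, both beginning with $a$, such that $\phi$ has the same value at $a_0$ in $C(w)$ and in $C(w')$.*

*Proof.* Let $d\ge1$ bound the nesting depth of operators in $\phi$. Choose $R\ge3$ such that the $R$-th power of every element is idempotent, in each monoid that Lemma 10 provides for an operator of $\phi$. Put $M=R^{4d}$ and $n=2RM$. The two words are
$$a^{p}\,(ab^R)^{2M}\,a^{\,n-p-2M},\qquad\text{for }p=(R-1)M\text{ and }p=RM.$$
In both, the last exponent is positive.

Let *unit $i$* consist of $a_i$ and the letters $b$ immediately following it. For $p\le i<p+2M$, these are $b_{R(i-p)+e}$ with $0\le e<R$. Other units contain no $b$. So the word is closed iff $(R-1)(i-p)=p$ for some $i$ in that range. For the first word, take $i=p+M$. For the second there is no solution, since $R-1$ does not divide a power of $R$.

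*Segments.* Let $g(i)=p+i/R$. The only segment of level $0$ is $[0,n)$. The segments of level $t+1$ are $[0,p)$, the images under $g$ of the segments of level $t$, and $[p+2M,n)$. Number the segments of each level from left to right.

Each level refines the preceding one by splitting its middle segment into three. For $t\le d$, all lengths at level $t$ are positive multiples of $M/R^t$, hence of $R^{3d}$.

Two natural numbers are *$Q$-equivalent* if they are equal, or are both at least $Q$ and congruent modulo $Q$. This equivalence is compatible with addition. Put $Q_t=R^{3t}$. For $i$ in a segment $[u,v)$ of level $t$, its *distances* are $i-u$ and $v-1-i$. Its *$t$-class* consists of the segment number and the $Q_t$-equivalence classes of these distances.

*Claim.* Let $t\le d$. For every subformula of depth at most $t$, its truth at $(\sigma,i)$ is a function of $\sigma$ and the $t$-class of $i$, and this function is the same in both runs. Its truth values on the two tails agree.

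Atoms and Boolean connectives are immediate. Assume the claim for $t<d$, and write $Q=Q_t$. Segment lengths are positive multiples of $Q_{t+1}$. Hence the $(t+1)$-class of an index determines its segment of level $t$ and its distances there up to $Q_{t+1}$-equivalence. In particular it determines the $t$-class. It remains to consider an operator whose arguments have depth at most $t$. Let $h$ be its morphism.

*Step 1: the annotated units.* Suppose that $i\in g([u,v))$, where $[u,v)$ has level $t$, and let $j=R(i-p)+e$. Then
$$j-u=R\,(i-g(u))+e,\qquad v-1-j=R\,(g(v)-1-i)+(R-1-e).\tag{2}$$
So the segment of level $t+1$ containing an index $i$, together with its distances up to $Q$-equivalence, determines the $t$-classes of all indices occurring in unit $i$. By induction, it determines the annotated unit.

The units of a segment of level $t+1$ and length $mQ$ therefore spell a word $x\,y^{m-2}z$. The blocks $x,y,z$ have $Q$ units each and depend only on the segment number. Since $m$ is a positive multiple of $R^3$, the image of this word under $h$ is the same in both runs. In particular $h(\widehat w)=h(\widehat{w'})$, which settles the tails by Lemma 10(II).

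*Step 2: the views.* Take two units, in either word, with the same segment number at level $t+1$ and with $R^2Q$-equivalent distances. They occupy the same place in blocks of the same sort $x$, $y$ or $z$. Within the segment, the numbers of blocks $y$ before them are $R$-equivalent, and so are the numbers after them. As $h(y)^R$ is idempotent, corresponding letters of the two units have the same view.

Thus the $(t+1)$-class of $j$ determines the view of $a_j$. Since $Q_{t+1}=R^3Q$, it also determines, by (2), the place $e$ of $b_j$ in its unit, the segment of that unit, and the unit's distances up to $R^2Q$-equivalence. So it determines the view of $b_j$. Lemma 10(I) proves the claim.

Finally, the first segment of level $d$ has length $p$, which is a multiple of $Q_d$ and at least $2Q_d$. Hence index $0$ has the same $d$-class in both words. ∎

Theorem 9 follows from Lemma 11 and the sentence of Section 6.1.

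### 6.3 Message Sequence Charts

In the setting of [8], a chart is a finite execution of processes communicating through FIFO channels. FO has predicates for processes and labels, the message relation, process successor and the happened-before order. A temporal sentence is a Boolean combination of statements “some event satisfies $\phi$”.

**Theorem 12.** *On charts with three processes, no temporal logic whose operators are first-order of bounded quantifier depth expresses all FO sentences. In particular, no finite set of FO operators does.*

*Proof.* Process successor is FO-definable from the rest of the signature, so we omit it. Let $q\ge1$ bound the depth of the resulting operators. The statement “some event satisfies $X$” is itself an operator of depth $1$. For FO operators, Lemmas 10 and 11 use only (A), (B) and $L\ge2^{q+2}$. So it suffices to construct charts with these properties in which closedness is FO-definable.

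Take $L=2^{q+2}+1$ and no tail. Layers $0,\dots,L-2$ alternate between processes $1$ and $2$, and layer $L-1$ is on process $3$.

- Layer $0$ sends a message to process $2$ for each $a$ in $w$, and one to process $3$ for each $b$.
- Each intermediate layer repeats $n$ times a receive from the preceding layer and a send to the next.
- The last layer repeats $n$ times a receive from process $2$ and a receive from process $1$.

FIFO channels preserve thread indices. Closedness is expressed as in Section 6.1, with messages in place of arcs and process successor in place of the next position.

Causal paths never decrease the layer number. If $j+2\le L-2$, then layers $j$ and $j+2$ are on the same process, and the first event of layer $j+2$ precedes all later layers. So all of layer $j$ precedes all of layer $j'$ whenever $j'\ge j+2$, except for the pair $(L-3,L-1)$.

For that pair, and for consecutive layers other than $(0,1)$, an event of thread $i$ precedes an event of thread $i'$ in the later layer iff $i\le i'$. An event of layer $0$ precedes those of thread $i'$ in layer $1$ iff its position in $w$ is at most $a_{i'}$. This gives (A). It also gives (B), with the same choice of base positions as before, because a window omits at least two consecutive layers. ∎

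## 7 Conclusion

Under each of the four restrictions considered here, first-order properties of a run can be expressed by inspecting one stack at a time. One finite extension of Multi-CaRet does so for every bound, and it keeps the complexity bounds of [6] stated in Theorem 8. Without restrictions, two stacks already rule out every finite set of first-order operators. The runs that show this consist of boundedly many phases, one segment that empties both stacks, and internal steps.

We have not shown that the two new operators are indispensable on bounded runs. We also leave open whether Multi-CaRet$^d$ is complete on every class of runs of bounded tree-width, and whether a fixed number of variables suffices for FO sentences on unrestricted runs.
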